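# One Rank-One Layer Suffices: Universal Dynamics in Weight-Tied Diagonal plus Low-Rank Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal plus low-rank (DLoR) weights $\alpha I+UV^T$ make deep networks universal, but the known constructions use a new low-rank update at every stage. We ask what a single matrix $\alpha I+uv^T$ can do when it is applied repeatedly. Without the diagonal term, a recurrent network needs rank $n$ to produce $n$-dimensional dynamics. We prove that this law fails for every $\alpha\neq0$. Let the activation be twice continuously differentiable and non-affine on some interval. Then a rank-one network with $O(n)$ neurons reproduces any flow on a trapping ball in $\mathbb R^n$, to any accuracy, in real time, and over an unending sequence of time windows. The bound on the width is independent of the flow and of the accuracy, and it is optimal up to a constant factor. The theorem also holds in discrete time. Hence one rank-one DLoR layer of width $O(n+m)$, iterated between an affine encoder and a quadratic readout, approximates every continuous map $\mathbb R^n\to\mathbb R^m$ on compact sets. In the proof, the network divides its one communication channel into frequency bands that it generates itself.

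## 1 Introduction

Low-rank weights are a standard way to cut the cost of large networks (Hu et al., 2022). They are also a standard model of recurrent circuits in the brain (Mastrogiuseppe & Ostojic, 2018). Both settings face the same limitation: a matrix of rank $r$ transmits only $r$ numbers.

Chen, Li, Kim and Lavaei (2026) showed that one extra scalar overcomes this limitation in feedforward networks. With DLoR weights, deep networks of bounded width are universal even if every update has rank one. Their construction, however, chooses fresh vectors at each stage. By their exact count, factoring a generic $N\times N$ layer takes updates whose ranks add up to about $N$. The rank is still present, divided among many stages. Can the scalar take the place of rank altogether?

The sharpest form of this question concerns a network with only one weight matrix, $M=\alpha I_N+uv^T$. We study
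$$\dot x=-x+M\rho(x)+b \tag{1}$$
and
$$x_{k+1}=M\rho(x_k)+b. \tag{2}$$
Equation (1) is the usual rate model, with rank-one connectivity and the same self-coupling in every neuron. Equation (2) is a deep DLoR network with all stages tied, written in terms of pre-activations. The neurons interact only through the number $v^T\rho(x)$. No parameter depends on time, so no external schedule can allocate this channel.

We show that the network can allocate the channel itself. Our contributions are as follows.

- **Universal Dynamics at Rank One:** For every $\alpha\ne0$, networks (1) and (2) with $O(n)$ neurons realize every $n$-dimensional flow on a trapping ball (Theorem 1). At $\alpha=0$, rank $n$ is necessary at any width (Proposition 1).
- **Universal Approximation with Tied Weights:** Bounded-width DLoR networks remain universal when all but $O(n+m)$ of their stages are copies of one rank-one layer (Theorem 2).
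- **The Frequency Multiplexing Framework:** We store variables as the powers of oscillations in the shared channel. Each interaction between two variables is carried by a resonance at the sum of their frequencies and costs six neurons (Section 4).

## 2 Related Work

**Universal Approximation under Weight Constraints.** Kidger and Lyons (2020) proved bounded-width universality by operating neurons in a nearly linear regime, a device we also use. Chen et al. (2026) transferred that theorem to DLoR weights with untied stages. Zhang, Lu and Zhao (2023) showed that repeating one fixed-size ReLU block is universal. Their block has several layers and no rank constraint.

**Rank and Dimension in Recurrent Networks.** Funahashi and Nakamura (1993) approximate flows over finite times by recurrent networks. Vakulenko (2000) realizes structurally stable dynamics on invariant manifolds of such networks. Beiran et al. (2021) show that rank $n$ suffices for $n$-dimensional systems. In these constructions the rank is at least the target dimension, and the width grows with the accuracy. Self-coupling has been studied together with dense random connectivity (Stern et al., 2014). Low-rank networks can also respond in many dimensions to high-dimensional inputs (Wan & Rosenbaum, 2025). Our networks have no dense component and no input.

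**Computation through One Channel.** The closest mathematical precedent is due to Fiedler and Poláčik (1990). They add a rank-one nonlocal term to a reaction–diffusion equation, place eigenvalues on the imaginary axis, and prescribe finite Taylor expansions on the center manifold. Their state space is infinite-dimensional, and they choose the nonlinearity to fit the target. Hoppensteadt and Izhikevich (1999) obtain arbitrary effective couplings between oscillators in a common medium by forcing it externally. Stelzer et al. (2021) emulate a deep network with one neuron and externally modulated delay loops. We combine rank-one pole placement with frequency multiplexing in a finite autonomous network whose activation is prescribed. To make the width independent of the accuracy, we adapt the sampling idea behind the universal formulas of Boshernitzan (1986); see also Bournez and Pouly (2020). The averaging and fast–slow arguments are classical (Sanders et al., 2007), and we prove the versions we need.

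## 3 Theoretical Limits of Pure Low-Rank Recurrence

We first specify what it means to reproduce a flow. The proof for this section is in Appendix A.

A *target* consists of a globally Lipschitz vector field $f$ on $\mathbb R^n$ with flow $\phi^t$, a closed ball $\mathcal K$ on whose boundary $f$ points strictly inward, a window length $T>0$, and a tolerance $\epsilon>0$. Every Lipschitz vector field on a compact set extends to such an $f$, with $\mathcal K$ a large ball.

**Definition 1 (Realization).** An autonomous, locally Lipschitz differential equation *realizes* the target if there are a bounded open set $U$ of states, a continuous encoder $E:\mathcal K\to U$, and a continuous readout $\Pi$ with values in $\mathbb R^n$, such that:

- **(R1)** $|\Pi(E\xi)-\xi|<\epsilon$ for all $\xi\in\mathcal K$.
- **(R2)** Every solution with $x(0)\in\overline U$ exists on $[0,T]$ and has $x(T)\in U$.
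- **(R3)** Every such solution satisfies $|\Pi(x(t))-\phi^t(\Pi(x(0)))|<\epsilon$ for $0\le t\le T$.

A continuous map realizes the target if, for some integer $L$, the same conditions hold at the times $t=kT/L$, where $x(kT/L)$ denotes the $k$-th iterate.

By (R2), estimate (R3) applies again on every window $[kT,(k+1)T]$, with no reinitialization. Let $\Phi$ be the evolution over time $T$. We call $\bigcap_{k\ge0}\Phi^k(\overline U)$ the *attractor* of the realization.

**Proposition 1 (Dimension Collapse).** *For every $n$ there is a target in $\mathbb R^n$ such that every realization with a locally Lipschitz readout has an attractor of Hausdorff dimension at least $n$. If the realization is a network (1) or (2) with an arbitrary matrix $M$, then $\operatorname{rank}M\ge n$.*

This is the familiar principle that rank bounds dimension, in the form required by Definition 1. It also shows that at least $n$ neurons are needed.

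## 4 The Frequency Multiplexing Framework

We pass from the target to the network in four steps, each of which produces a realization of the same target. Constants in the size bounds $O(n)$ are absolute. The proofs are in Appendix B.

**Assumption 1.** The activation $\rho$ is locally Lipschitz. On some open interval it is $C^2$ and non-affine.

We fix an open subinterval $J$ on which neither $\rho'$ nor $\rho''$ vanishes. The assumption covers tanh, sigmoid, Softplus, ELU, SiLU and GELU.

### 4.1 Reduction to a System of Fixed Size

**Proposition 2 (Fixed-Size Rational Realization).** *Every target has a realization on $\mathbb R^D$, with $D=O(n)$, whose vector field is computed from the coordinates and real constants by $O(n)$ additions, multiplications, and reciprocals of everywhere positive quantities. The readout selects the first $n$ coordinates, and the encoder appends constants.*

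The next step gives all equations a common form, in which different variables interact only in pairs.

**Proposition 3 (Power Realization).** *Every target has a realization*
$$\dot P_j=P_j\Big(r_j+\sum_{l\ne j}A_{jl}P_l-\Lambda_j\frac{P_j}{1+P_j}\Big),\qquad P\in(0,\infty)^S, \tag{3}$$
*with $S=O(n)$, with $O(n)$ nonzero coefficients $A_{jl}$, and with $\Lambda_j\ge0$. The readout is $(P_j-C_0)_{j\le n}$ for a constant $C_0$. The encoder makes each $\sqrt{P_j}$ an affine function of $\xi$.*

### 4.2 Interactions as Resonances

**Definition 2 (Resonant System).** Let $\mathcal N=-\mathcal N$ be a finite subset of $\mathbb Z^S\setminus\{0\}$, whose elements we call modes. A *resonant system* has the form
$$\dot\zeta_\nu=\gamma_\nu\zeta_\nu+R_\nu Q_\nu(\zeta),\qquad Q_\nu(\zeta)=\sum_{\substack{\nu',\nu''\in\mathcal N\\ \nu'+\nu''=\nu}}\zeta_{\nu'}\zeta_{\nu''}. \tag{4}$$
The quantities $\zeta_\nu,\gamma_\nu,R_\nu$ are complex, and replacing $\nu$ by $-\nu$ conjugates them. A set or function is *phase-invariant* if it is unchanged by all rotations $\zeta_\nu\mapsto e^{i\nu\cdot\psi}\zeta_\nu$ with $\psi\in\mathbb R^S$.

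Each equation in (4) has only one free nonlinear coefficient. This restriction reflects the single channel. We compensate for it by giving each interaction its own mode.

**Proposition 4 (Resonant Realization).** *Every target has a resonant realization with $|\mathcal N|=O(n)$, a phase-invariant set $U$, an affine encoder, and readout $(|\zeta_{e_j}|^2-C_0)_{j\le n}$. Without changing $\mathcal N$, the amplitudes of all modes other than $\pm e_1,\dots,\pm e_n$ can be made arbitrarily small along all trajectories from $\overline U$.*

### 4.3 Resonances from One Rank-One Matrix

**Proposition 5 (Rank-One Synthesis).** *Suppose a resonant realization has a phase-invariant set $U$, a phase-invariant readout $\Pi$, and an affine encoder. Let Assumption 1 hold and let $\alpha\ne0$. Then the target is realized by a network (1), and also by a network (2), with $M=\alpha I_N+uv^T$ and $N=3|\mathcal N|$. The encoder is affine, and the readout is an affine map followed by $\Pi$.*

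**Remark 1 (Role of the Scalar).** A neuron held near $c_i\in J$ feeds back on itself with gain $\alpha\rho'(c_i)$. When $\alpha\neq0$, the biases can make these gains distinct. Rank-one feedback can then move all $N$ eigenvalues of the linearized network, whereas at $\alpha=0$ it can move only one. We use a third of the eigenvalues as carriers and the others to set the coefficients $R_\nu$. The curvature of a single neuron supplies all the products in (4).

## 5 Universal Approximation for Weight-Tied DLoR

A *power readout* is a map with components $|\ell_j(x)|^2-C_0$, where each $\ell_j$ is a complex-valued affine function. The proofs for this section are in Appendix C.

### 5.1 Dynamical Systems

**Theorem 1 (Rank-One Universality).** *There is an absolute constant $C$ with the following property. Let $\rho$ satisfy Assumption 1 and let $\alpha\neq0$. Every target in $\mathbb R^n$ is realized by a network (1), and also by a network (2), with*
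$$M=\alpha I_N+uv^T,\qquad N\le Cn,$$
*an affine encoder, and a power readout.*

In (1), the time constant equals one and the target's time is not rescaled. The readout can be made affine by adding neurons that receive the shared signal but do not contribute to it.

**Proposition 6 (Affine Readout).** *Suppose that $J$ can be chosen so that $\alpha\rho'<1$ on $J$ in case (1), or $|\alpha\rho'|<1$ on $J$ in case (2). Then the network of Theorem 1 can be chosen so that the following holds. After appending finitely many neurons with $v_i=0$ and constant initial values, there is an affine map $\Pi'$ with*
$$|\Pi'(x(t))-\Pi(x(t))|<\epsilon$$
*for all $t\ge\epsilon$ and all trajectories from $E(\mathcal K)$. In case (2), $O(n^2)$ additional neurons suffice.*

The hypothesis holds for every $\alpha\ne0$ for the six activations listed above, because their derivatives tend to zero at $-\infty$.

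### 5.2 Continuous Functions

**Theorem 2 (Weight-Tied DLoR UAT).** *Let Assumption 1 hold and let $\alpha\ne0$. Let $\mathcal K\subset\mathbb R^n$ be compact, $F\in C(\mathcal K,\mathbb R^m)$, and $\epsilon>0$. There are a layer $\Psi(x)=(\alpha I_N+uv^T)\rho(x)+b$ with $N\le C(n+m)$, an integer $L$, an affine map $E$, and a power readout $\Pi$ such that*
$$\sup_{\xi\in\mathcal K}|\Pi(\Psi^L(E\xi))-F(\xi)|<\epsilon .$$
*The same accuracy is attained by a deep rank-one DLoR network of width $N$, with fixed input padding and output coordinate selection, in which all but at most $3N$ stages are identical.*

## 6 The Cost of Weight Tying

Proposition 1 and Theorem 1 determine the cost in rank and in width. Realizing all targets in $\mathbb R^n$ requires update rank at least $n$ when $\alpha=0$, while rank one suffices for every other value of $\alpha$. The least sufficient width is then $\Theta(n)$. Dense weights could improve it by at most a constant factor. The recurrent part has only $3N+1=O(n)$ parameters, and its attractor can have dimension at least $n$.

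**What remains unbounded?** The construction gives no bound on the magnitude or precision of the parameters, or on the number $L$ of iterations. Precision must grow as $\epsilon\to0$, since a fixed number of parameters describes an arbitrary target. The set $U$ may be very small, and the constant $C$ is large and has not been optimized. The theorems concern representation and make no claim about training. They do not cover piecewise linear activations such as ReLU, or systems driven by time-varying inputs.

## 7 Conclusion

Adding a multiple of the identity to a low-rank matrix removes the link between rank and dynamical dimension. One rank-one matrix, with any nonzero uniform self-coupling, realizes arbitrary $n$-dimensional dynamics with $O(n)$ neurons. The universality of deep DLoR networks therefore does not depend on a fresh update at each stage. Which dynamics remain accessible with bounded weights or in the presence of noise is an open question.

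## References

- M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe, S. Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation* 33, 2021.
- M. Boshernitzan. Universal formulae and universal differential equations. *Annals of Mathematics* 124, 1986.
- O. Bournez, A. Pouly. A universal ordinary differential equation. *Logical Methods in Computer Science* 16, 2020.
- Y. Chen, A. Li, J. Kim, J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.
- B. Fiedler, P. Poláčik. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. *Proc. Royal Society of Edinburgh A* 115, 1990.
- K. Funahashi, Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 1993.
- F. Hoppensteadt, E. Izhikevich. Oscillatory neurocomputers with dynamic connectivity. *Physical Review Letters* 82, 1999.
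- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- F. Mastrogiuseppe, S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron* 99, 2018.
- J. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.
- F. Stelzer, A. Röhm, R. Vicente, I. Fischer, S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nature Communications* 12, 2021.
- M. Stern, H. Sompolinsky, L. Abbott. Dynamics of random neural networks with bistable units. *Physical Review E* 90, 2014.
- S. Vakulenko. Dissipative systems generating any structurally stable chaos. *Advances in Differential Equations* 5, 2000.
- Y. Wan, R. Rosenbaum. High-dimensional dynamics in low-dimensional networks. arXiv:2504.13727, 2025.
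- S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023.

## Appendix A Proofs for Section 3

**Proof of Proposition 1.** Take $f(\xi)=(1-\min\{|\xi|,2\})\xi$, $\mathcal K=\{|\xi|\le2\}$, $T=1$ and $\epsilon=0.1$. If $|\xi|\ge1/2$, then $|\phi^t\xi|\ge1/2$ for all $t\ge0$, and $|\phi^1\xi|\ge e/(1+e)>0.7$.

Put $g_k=\Pi\circ\Phi^k\circ E$. On $\mathcal K$ we have $|g_0-\mathrm{id}|<0.1$ and $|g_{k+1}-\phi^1\circ g_k|<0.1$. By induction, $g_k|_{\partial\mathcal K}$ is homotopic to the inclusion within $\{|\xi|\ge1/2\}$: follow $\phi^t\circ g_k$, and then the segment to $g_{k+1}$. By Brouwer degree, $g_k(\mathcal K)$ contains $B=\{|\xi|<1/2\}$.

The sets $\Phi^k(\overline U)$ are compact and nested, so the image of the attractor under $\Pi$ also contains $B$. Lipschitz maps do not increase Hausdorff dimension, which proves the first claim.

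In (1), the distance of the state from $b+\operatorname{Im}M$ decays as $e^{-t}$. In (2), it vanishes after one step. The attractor therefore lies in $b+\operatorname{Im}M$, and $\operatorname{rank}M\ge n$. ∎

## Appendix B Proofs for Section 4

Auxiliary notation is local to each subsection. Each parameter is fixed before the next limit is taken.

### B.1 Adding Fast Variables

By compactness, (R1)–(R3) hold with a positive margin. They survive a small uniform change of the encoder. They also survive any change of the dynamics that moves the trajectories from $\overline U$ by a uniformly small amount on $[0,T]$. We use this repeatedly.

**Lemma 1 (Fast Variables).** *Let $\mathcal O$ be open, and let $F,G,H$ be locally Lipschitz on $\mathcal O\times\mathbb R^k$. Let $\dot a=F(a,0)$ be a realization in $\mathcal O$ with data $U,E,\Pi$. Suppose that on each compact set, $\langle\eta,H(a,\eta)\rangle\le-c|\eta|^2$ for some $c>0$. Fix $r>0$ and a continuous $\eta_0:\mathcal K\to\{|\eta|<r\}$. For all large $\Lambda$, the system*
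$$\dot a=F(a,\eta),\qquad \dot\eta=\Lambda H(a,\eta)+G(a,\eta)$$
*is a realization with data $U\times\{|\eta|<r\}$, $(E,\eta_0)$ and $\Pi(a)$. On $[0,T]$ we have $|\eta|\le r+1$, and $a$ is within $O(1/\Lambda)$ of the original solution.*

*Proof.* Let $\mathcal C\subset\mathcal O$ be a compact neighborhood of the original trajectories from $\overline U$. While $a\in\mathcal C$ and $|\eta|\le r+1$, the hypothesis on $H$ gives
$$|\eta(t)|\le re^{-c\Lambda t}+O(1/\Lambda).$$
Thus $\int|\eta|\,dt=O(1/\Lambda)$, and Gronwall's inequality gives the bound on $a$. For large $\Lambda$ the solution cannot leave this region by time $T$, and $|\eta(T)|<r$. ∎

### B.2 Proof of Proposition 2

Let $U_0$ be an open ball slightly larger than $\mathcal K$, on whose boundary $f$ still points inward. Let $\mathcal K'$ be a closed ball containing $\overline{U_0}$ in its interior. Suppose $\bar F$ is locally Lipschitz and sufficiently close to $f$, uniformly on $\mathcal K'$. Gronwall's inequality, with the Lipschitz constant of $f$, shows that $\dot\xi=\bar F(\xi)$ is a realization with set $U_0$ and identity encoder and readout. We obtain such an $\bar F$ as an average over a limit cycle.

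*Step 1: a finite expansion.* The translates of
$$\frac1{1+|\xi|^2}=\int_0^\infty e^{-s}e^{-s|\xi|^2}\,ds$$
span a dense subspace of $C(\mathcal K')$. Indeed, a signed measure that annihilates them has zero energy for this kernel. Gaussians have positive Fourier transforms, so the measure is zero. Hence $f$ can be approximated arbitrarily well on $\mathcal K'$ by
$$\sum_{k=1}^K\frac{\beta_k}{1+|\xi-\mu_k|^2},\qquad \beta_k,\mu_k\in\mathbb R^n. \tag{5}$$
Let $A>0$ bound the absolute values of all coordinates of the $\beta_k$ and $\mu_k$.

*Step 2: generating the coefficients.* For $y=(g,p,q)\in\mathbb R\times\mathbb C^{2n}\times\mathbb C$, let $\dot y=Y(y)$ denote the system
$$\dot g=g,\qquad \dot p_j=ia_jg\,p_j,\qquad \dot q=2\pi iKq .$$
It has the solution $y^*(t)=(e^t,(e^{ia_je^t})_j,e^{2\pi iKt})$.

Put $t_k=(k-\frac12)/K$. The numbers $e^{t_k}$ are distinct powers of the transcendental number $e^{1/(2K)}$, so they are rationally independent. By Kronecker's theorem, we can choose the real numbers $a_j$ so that $A\operatorname{Re}p^*(t_k)$ is arbitrarily close to $(\mu_k,\beta_k)$ for all $k$. Write $A\operatorname{Re}p=(\mu,\beta)$ and define
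$$F(\xi,y)=\frac{2K\sigma}{\sigma^2+|1+q|^2}\cdot\frac{\beta}{1+|\xi-\mu|^2}.$$
As $\sigma\downarrow0$, the first factor along $y^*$ converges weakly on $[0,1]$ to $\sum_k\delta_{t_k}$. We can therefore make $\int_0^1F(\xi,y^*(t))\,dt$ arbitrarily close to (5), uniformly on $\mathcal K'$.

*Step 3: periodic reset.* Put $y_0=y^*(0)$. Add a clock $h\in\mathbb C$, and consider
$$\dot h=(2\pi i+1-|h|^2)h,\qquad \dot y=Y(y)-\chi\,(y-y_0),\qquad \chi=\frac{R^3}{1+R^4|h-1|^2}. \tag{6}$$
Take $h=e^{2\pi it}$ and let $R\to\infty$. Then $\chi\to0$ uniformly away from integer times, while $\int_{-\delta}^{\delta}\chi\,dt\to\infty$ for each $\delta>0$.

Start $y$ at time $-1/2$ in the closed unit ball $B$ around $y^*(1/2)$. We have $\langle y,Y(y)\rangle\le|y|^2$, and the reset term does not increase $|y|$ when $|y|\ge|y_0|$. So $y$ stays in a fixed ball on $[-1/2,1]$, independently of $R$. Variation of constants gives $|y(\delta)-y_0|\le O(\delta)+o(1)$. Apply continuous dependence on $[\delta,1-\delta]$, and then let $\delta\to0$. This shows that $y(t)\to y^*(t)$ for $0<t<1$, uniformly over the starting point.

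For large $R$, the period map from time $-1/2$ to time $1/2$ thus sends $B$ into its interior. Its Lipschitz constant is at most $\exp(O(1)-\int_{-1/2}^{1/2}\chi\,dt)<1$. The clock has radial multiplier $e^{-2}$. Hence (6) has an exponentially stable orbit $\Gamma$ of period one. By bounded convergence, the average $\bar F(\xi)$ of $F(\xi,\cdot)$ over $\Gamma$ tends to the integral in Step 2, uniformly on $\mathcal K'$. Fix all parameters so that $\dot\xi=\bar F(\xi)$ is a realization.

*Step 4: averaging.* Multiply the vector field (6) by $\Lambda$ and couple it to $\dot\xi=F(\xi,y)$. Let $V$ be a bounded open neighborhood of $\Gamma$ whose closure lies in its basin. For large $\Lambda$, the time-$T$ map sends $\overline V$ into $V$.

Let $\bar\xi$ solve the averaged equation, and split $[0,T]$ into intervals of length $1/\Lambda$. After an initial time $o(1)$, the pair $(y,h)$ follows one turn of $\Gamma$ on each full interval, up to an error $o(1)$. On the same interval $\bar\xi$ changes by $O(1/\Lambda)$. Therefore
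$$\int_0^t\big(F(\bar\xi,y)-\bar F(\bar\xi)\big)\,dt'\to0,$$
uniformly in $t\le T$ and in the initial state in $\overline{U_0}\times\overline V$. Gronwall's inequality gives $\xi-\bar\xi\to0$ uniformly.

The coupled system is thus a realization with set $U_0\times V$. Its encoder appends a fixed point of $\Gamma$. It has dimension $5n+5$, and the displayed formulas use $O(n)$ operations. ∎

### B.3 Proof of Proposition 3

Let $\dot a=F(a)$ be the realization of Proposition 2. Let $\mathcal O$ be an open ball that contains its trajectories from $\overline U$. Put $P_j=C_0+a_j$ for $j\le D$, with $C_0$ so large that $P_j\ge1$ on $\overline{\mathcal O}$. For $j\le n$, replace the encoder by
$$P_j=\Big(\sqrt{C_0}+\frac{\xi_j}{2\sqrt{C_0}}\Big)^2=C_0+\xi_j+O(1/C_0).$$
For large $C_0$ this is still a realization.

*Step 1: reciprocal gates.* A *gate* introduces a variable $P_k=1/\ell_k-1$, where $\ell_k$ is an affine function of at most three earlier variables, with values in $(0,1)$ on $\overline{\mathcal O}$. Call a function *stored* if it is an affine function of a single variable.

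If $t$ is positive and affine in at most three variables, one gate with $\ell_k=t/(2\max t)$ stores $1/t$. Two gates store any affine function of at most three variables: add a constant to make it positive, and take the reciprocal twice. This handles sums and reciprocals.

For the product of stored functions $g$ and $g'$, choose $c$ so that $t_\pm=g\pm g'+c>0$. The identity
$$t^2+t=\Big(\frac1t-\frac1{t+1}\Big)^{-1}$$
stores each of $t_\pm^2+t_\pm$ with three gates. Their difference is $4gg'+(4c+2)g'$, so two more gates store $gg'$.

Thus $O(n)$ gates store every $F_j/P_j$ in a gate variable. For $j\le D$, the equation for $P_j$ now has the form (3) with $\Lambda_j=0$. At this point each gate is still evaluated exactly, as a smooth positive function $P_k^*(a)$.

*Step 2: making the gates dynamic.* Treat the gates from last to first. Replace each use of the exact value of gate $k$ by a new state variable satisfying
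$$\dot P_k=\Lambda_kP_k\Big(\frac1{1+P_k}-\ell_k\Big).$$
This has the form (3). The earlier gates are still exact, so $\ell_k=1/(1+P_k^*)$. The variable $\eta=\log(P_k/P_k^*)$ therefore obeys
$$\dot\eta=\Lambda_k\Big(\frac1{1+P_k^*e^\eta}-\frac1{1+P_k^*}\Big)-\frac{d}{dt}\log P_k^*(a).$$
The bracket vanishes at $\eta=0$ and has negative derivative in $\eta$. The last term is a smooth function of the state that does not involve $\Lambda_k$.

Apply Lemma 1 with $r>\max|\log P_k^*|$, and let the encoder set $P_k=1$. Once the first gate has been treated, the whole system has the form (3). ∎

### B.4 Proof of Proposition 4

Start from (3). Call $\{j,l\}$ an *edge* if $(A_{jl},A_{lj})\ne(0,0)$. Let $\mathcal N$ consist of the following modes and their negatives:

- $e_j$ for every $j\le S$;
- $e_j+e_l$ for every edge;
- $2e_j$ and $3e_j$ whenever $\Lambda_j>0$.

Then $|\mathcal N|=O(n)$. Fix $0<\kappa<1$. Put $\kappa_j=1$ for $j\le n$ and $\kappa_j=\kappa$ otherwise. With nonzero complex constants $g_{jl}=g_{lj}$ and $g_j$ to be chosen, write
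$$\zeta_{e_j}=\kappa_jw_j,\qquad \zeta_{e_j+e_l}=g_{jl}w_{jl},\qquad \zeta_{2e_j}=g_jp_j,\qquad \zeta_{3e_j}=\tfrac12\kappa_jq_j .$$
Listing the solutions of $\nu'+\nu''=\nu$ gives
$$Q_{e_j}=2\sum_l g_{jl}\kappa_lw_{jl}\bar w_l+2g_j\kappa_jp_j\bar w_j+\kappa_j\bar g_jq_j\bar p_j,$$
$$Q_{e_j+e_l}=2\kappa_j\kappa_lw_jw_l,\qquad Q_{2e_j}=\kappa_j^2(w_j^2+q_j\bar w_j),\qquad Q_{3e_j}=2\kappa_jg_jw_jp_j .$$
Terms involving absent modes are omitted.

*Step 1: auxiliary modes.* For the last three kinds of mode take $\gamma_\nu=-\Lambda$. Take $R_\nu$ equal to $\Lambda g_{jl}/(2\kappa_j\kappa_l)$, $\Lambda g_j/\kappa_j^2$ and $-\Lambda/(4g_j)$, respectively. Their equations become
$$\dot w_{jl}=\Lambda(-w_{jl}+w_jw_l),\qquad \dot p_j=\Lambda(-p_j+w_j^2+q_j\bar w_j),\qquad \dot q_j=\Lambda(-q_j-w_jp_j).$$
Put $P_j=|w_j|^2$. For fixed $(w_j)$, the equilibrium is
$$w_{jl}=w_jw_l,\qquad p_j=\frac{w_j^2}{1+P_j},\qquad q_j=-\frac{w_j^3}{1+P_j}.$$
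Let $\eta$ be the deviation from this equilibrium. The coupling between $p_j$ and $q_j$ is skew-Hermitian. So the equation for $\eta$ has the form in Lemma 1, with $\langle\eta,H\rangle=-|\eta|^2$.

*Step 2: primary modes.* Put $\gamma_{e_j}=r_j/2$ and abbreviate $R_j=R_{e_j}$. At $\eta=0$,
$$\dot w_j=w_j\Big(\frac{r_j}2+\sum_l\frac{2\kappa_l}{\kappa_j}R_jg_{jl}P_l+2R_jg_j\frac{P_j}{1+P_j}-R_j\bar g_j\frac{P_j^2}{(1+P_j)^2}\Big). \tag{7}$$
Choose $R_j=\kappa^{-2}e^{i\vartheta_j}$, with distinct $\vartheta_j\in(0,\pi/2)$. For each edge, the two real equations
$$\frac{4\kappa_l}{\kappa_j}\operatorname{Re}(R_jg_{jl})=A_{jl},\qquad \frac{4\kappa_j}{\kappa_l}\operatorname{Re}(R_lg_{jl})=A_{lj}$$
have a unique solution $g_{jl}\ne0$, because $R_j/R_l\notin\mathbb R$. One mode thus sets both directions of an interaction independently. Next put
$$g_j=\frac{i\kappa^2\Lambda_je^{i\vartheta_j}}{4\sin2\vartheta_j}.$$
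Then $4\operatorname{Re}(R_jg_j)=-\Lambda_j$ and $\operatorname{Re}(R_j\bar g_j)=0$. Hence, under (7), the powers $P_j$ satisfy (3) exactly.

*Step 3: conclusion.* System (7) is a realization. Its open set is the preimage of the set for (3), and its encoder is $w_j=\sqrt{P_j}$, which is affine. Apply Lemma 1, with the auxiliary amplitudes initialized at zero and $r$ chosen accordingly. Phase rotations preserve $P_j$ and $|\eta|$, so the resulting set is phase-invariant.

The radius $r$ and the trajectories of (3) do not depend on $\kappa$. Once $\Lambda$ is large, Lemma 1 therefore bounds $w_j,w_{jl},p_j,q_j$ independently of $\kappa$. Also $g_{jl},g_j=O(\kappa)$. So all modes other than $\pm e_1,\dots,\pm e_n$ have amplitude $O(\kappa)$. ∎

### B.5 Proof of Proposition 5

Write both networks as $\partial x=-\iota x+M\rho(x)+b$. In case (1), $\partial$ is the time derivative and $\iota=1$. In case (2), $\partial$ is the forward shift and $\iota=0$. A complex number is *stable* if it lies in the open left half-plane in case (1), or in the open unit disc in case (2).

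*Step 1: pole placement.* Let $N=3|\mathcal N|$. Choose distinct $c_1,\dots,c_N\in J$ and put
$$d_i=\alpha\rho'(c_i)-\iota,\qquad q(z)=\prod_i(z-d_i).$$
The $d_i$ are distinct, because $\alpha\ne0$ and $\rho''\ne0$ on $J$. Let $p$ be a real monic polynomial of degree $N$ with simple non-real roots. Then
$$\frac{p(z)}{q(z)}=1-\sum_i\frac{k_i}{z-d_i},\qquad k_i=-\frac{p(d_i)}{q'(d_i)}\in\mathbb R\setminus\{0\}. \tag{8}$$
For nonzero $u_i$ to be chosen, set
$$v_i=\frac{k_i}{u_i\rho'(c_i)},\qquad b=c-M\rho(c),\qquad x_i=c_i+u_iX_i .$$
Define $n_i$ by $\rho(x_i)-\rho(c_i)=u_i\rho'(c_i)(X_i+n_i)$. By Taylor's theorem,
$$n_i=\frac{u_i\rho''(c_i)}{2\rho'(c_i)}\big(X_i^2+o(1)\big)\quad\text{as }u_i\to0,$$
uniformly for bounded $X_i$. The network becomes exactly
$$\partial X_i=d_iX_i+(d_i+\iota)n_i+s,\qquad s=v^T(\rho(x)-\rho(c))=\sum_jk_j(X_j+n_j). \tag{9}$$

Its linear part is $\operatorname{diag}(d)+\mathbf 1k^T$. By (8), each root $z$ of $p$ is an eigenvalue. The right eigenvector is $(1/(z-d_i))_i$ and the left eigenvector is $(k_i/(z-d_i))_i$. Their pairing is $p'(z)/q(z)$.

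Introduce modal coordinates by $X_i=\sum_z\frac{z-d_1}{z-d_i}\zeta_z$. Then $X_1=\sum_z\zeta_z$ and $\zeta_{\bar z}=\overline{\zeta_z}$. Applying the left eigenvectors to (9) gives
$$\partial\zeta_z=z\zeta_z+\frac{g(z)}{p'(z)}\,k_1n_1+(\text{terms linear in }n_2,\dots,n_N),\qquad g(z)=\frac{(z+\iota)q(z)}{(z-d_1)^2}. \tag{10}$$

*Step 2: prescribing the coefficients.* Choose $\omega\in\mathbb R^S$ with rationally independent entries and $|\nu\cdot\omega|<1$ for all $\nu\in\mathcal N$. Define the carriers $z_\nu^0$ and a function $g_0$ as follows:

| | $z^0_\nu$ | $g_0(z)$ |
|---|---|---|
| Case (1) | $i\,\nu\cdot\omega$ | $z^{N-1}$ |
| Case (2) | $e^{i\nu\cdot\omega}$ | $g(z)/z$ |

The carriers are distinct non-real points on the boundary of the stable region. The function $g_0$ is finite and nonzero at each of them.

Let $t_\nu$ lie in the open half-plane of directions that point out of the stable region at $z^0_\nu$, with $t_{-\nu}=\bar t_\nu$. Put
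$$p_0(z)=\prod_{\nu\in\mathcal N}(z-z^0_\nu)(z-z^0_\nu+\sigma t_\nu)^2 .$$
For small $\sigma>0$, the double roots are stable and non-real. As $\sigma\downarrow0$,
$$\frac{\sigma^2g_0(z^0_\nu)}{p_0'(z^0_\nu)}\longrightarrow\frac{g_0(z_\nu^0)}{t_\nu^2\prod_{\nu'\ne\nu}(z^0_\nu-z^0_{\nu'})^3}. \tag{11}$$
The squares of the admissible $t_\nu$ are dense in $\mathbb C$. So the left side of (11) can be made arbitrarily close to $R_\nu$, for all $\nu$ at once.

Split the double roots slightly, keeping $p_0$ real, and call the resulting simple stable roots the *damped roots*. A small change of the $R_\nu$ preserves the realization. We may therefore assume that the left side of (11) equals $R_\nu$.

*Step 3: choosing the network.* Let $\Omega\to\infty$. Obtain the roots of $p$ from those of $p_0$ as follows, and define $\beta$:

| | Carrier $z_\nu^0$ becomes | Damped root $z$ becomes | $\beta$ |
|---|---|---|---|
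| Case (1) | $\Omega z^0_\nu+\gamma_\nu$ | $\Omega z$ | $\sigma^2$ |
| Case (2) | $z^0_\nu(1+\gamma_\nu/\Omega)$ | $z$ | $\sigma^2/\Omega$ |

In case (2), take $L=\Omega T$ to be an integer, so that one step represents time $1/\Omega$. Define $u_1$ by
$$\frac{k_1u_1\rho''(c_1)}{2\rho'(c_1)}=\beta .$$
In case (1), $|k_1|\to\infty$. In case (2), $k_1$ has a nonzero limit and $\beta\to0$. In both cases $u_1\to0$, so $k_1n_1=\beta(X_1^2+o(1))$ for bounded $X_1$.

Write $\zeta_\nu$ for the carrier coordinates and $\eta$ for the vector of damped coordinates. Let $\mathcal B$ be a fixed bounded set in these coordinates, specified in Step 4. For each $\Omega$, choose $u_2,\dots,u_N$ nonzero and so small that, on $\mathcal B$, all $x_i$ lie in $J$ and the terms containing $n_2,\dots,n_N$ in (9) and (10) are $O(\Omega^{-2})$.

*Step 4: averaging.* Let $\zeta(0)\in\overline U$ and $|\eta(0)|\le1$. Let $\hat\zeta$ solve (4) from $\zeta(0)$, and put $\tilde\zeta_\nu(t)=e^{-i\Omega(\nu\cdot\omega)t}\zeta_\nu(t)$. Take $\mathcal B$ large enough to contain the state whenever $t\le T$, $|\tilde\zeta-\hat\zeta|\le1$ and $|\eta|\le2$.

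In both cases, $g(z)/p'(z)$ converges at every root as $\Omega\to\infty$. While the two bounds hold, (10) and Step 2 therefore give
$$|\eta(t)|\le e^{-c'\Omega t}|\eta(0)|+O(1/\Omega) \tag{12}$$
for some $c'>0$, and
$$\mathrm D\tilde\zeta_\nu=\gamma_\nu\tilde\zeta_\nu+R_\nu\sum_{\nu',\nu''\in\mathcal N}e^{i\Omega((\nu'+\nu''-\nu)\cdot\omega)t}\,\tilde\zeta_{\nu'}\tilde\zeta_{\nu''}+O(|\eta|)+o(1). \tag{13}$$
Here $\mathrm D$ is the time derivative in case (1), and the forward difference quotient with step $1/\Omega$ in case (2).

The right side of (13) is bounded, so $\tilde\zeta$ is Lipschitz in $t$, uniformly in $\Omega$. If $\nu'+\nu''\ne\nu$, then $0<|(\nu'+\nu''-\nu)\cdot\omega|<3$. The integral of the corresponding exponential over any interval is $O(1/\Omega)$. So is its Riemann sum with step $1/\Omega$. Integration or summation by parts shows that these terms contribute $O(1/\Omega)$ to $\tilde\zeta$. By (12), the same is true of the term $O(|\eta|)$.

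What remains is the integral form of (4), or its Euler scheme, with an error $o(1)$. Gronwall's inequality gives $\tilde\zeta-\hat\zeta\to0$, uniformly in time and in the initial state. For large $\Omega$, the two bounds thus hold throughout $[0,T]$, and $|\eta(T)|<1$.

Finally, $\zeta(t)$ is a phase rotation of $\tilde\zeta(t)$, and $U$ and $\Pi$ are phase-invariant. Hence the network is a realization with set $U\times\{|\eta|<1\}$, encoder $(E,0)$ and readout $\Pi(\zeta)$. The modal coordinates are an invertible affine function of $x$, which completes the proof. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 1

Apply Proposition 5 to the realization of Proposition 4. The width is $3|\mathcal N|=O(n)$. The readout has components $|\zeta_{e_j}(x)|^2-C_0$, and each $\zeta_{e_j}$ is affine in $x$. ∎

### C.2 Proof of Proposition 6

We keep the notation of B.5. All estimates are uniform over trajectories from $E(\mathcal K)$. By (R2), the shared signal $s$ in (9) is bounded for $t\ge0$.

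*Step 1: what appended neurons measure.* For stable $d$, let $Y_d$ and $Z_d$ solve
$$\partial Y_d=dY_d+s,\qquad \partial Z_d=dZ_d+Y_d^2$$
from zero initial values.

Append two neurons with $v_i=0$ and $u_i=\pm h$. Choose their biases so that they rest at $c_*\in J$ when $s=0$, and start them there. The number $d=\alpha\rho'(c_*)-\iota$ is stable by hypothesis. Their deviations from $c_*$ satisfy
$$\partial\Delta^\pm=d\Delta^\pm\pm hs+\tfrac12\alpha\rho''(c_*)(\Delta^\pm)^2+o\big((\Delta^\pm)^2\big).$$
Stability gives $\Delta^\pm=\pm hY_d+O(h^2)$, uniformly in time. Adding the two equations then gives
$$\Delta^++\Delta^-=\alpha\rho''(c_*)h^2\big(Z_d+o(1)\big)\quad\text{as }h\to0 .$$
So $Z_d$ is a uniform limit of affine readouts, for all $d$ in a real interval.

The map $d\mapsto Z_d$ is holomorphic on the stable region, with values in the bounded functions of time and initial state. By the Hahn–Banach theorem and the identity theorem, the closed span of its values on an interval contains all its values. Thus $Z_d$ is a uniform limit of affine readouts for every stable real $d$.

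*Step 2: the shared signal.* We have $s=\sum_z(z-d_1)\zeta_z+\sum_jk_jn_j$. Since $\eta(0)=0$, (12) gives $\eta=O(1/\Omega)$ at all times.

Let $j$ and $l$ range over $\pm1,\dots,\pm n$, with $e_{-j}=-e_j$. Put $z_j=z^0_{e_j}$ and $z_{jl}=z^0_{e_j+e_l}$, using the formula for $z_\nu^0$ also when $\nu\notin\mathcal N$. In case (1) put $\hat s=s/\Omega$ and $m_j=z_j$. In case (2) put $\hat s=s$ and $m_j=z_j-d_1$. Then $m_j\ne0$ and, with $\kappa$ as in B.4,
$$\hat s=\sum_jm_j\zeta_{e_j}+O(\kappa)+o(1)\quad\text{as }\Omega\to\infty .$$

Fix a stable real $\lambda$. Put $\hat Z_\lambda=\Omega Z_{\Omega\lambda}$ in case (1) and $\hat Z_\lambda=Z_\lambda$ in case (2). These filters forget exponentially on the time scale $1/\Omega$. By (13), the carrier amplitudes are Lipschitz in the rotating frame. Hence, for $t\ge\epsilon$,
$$\hat Z_\lambda=\sum_{j,l}\frac{m_jm_l\,\zeta_{e_j}\zeta_{e_l}}{(z_j-\lambda)(z_l-\lambda)(z_{jl}-\lambda)}+O(\kappa)+o(1).$$

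*Step 3: separating the powers.* The $n(2n+1)$ rational functions of $\lambda$ in this sum, indexed by unordered pairs, are linearly independent. If $l\ne-j$, the pole $z_{jl}$ occurs for that pair only. Among the remaining pairs $\{j,-j\}$, the pole $z_j$ occurs only once.

So any stable real interval contains $n(2n+1)$ values of $\lambda$ at which the evaluation matrix is invertible. For each $j$, a linear combination of the corresponding $\hat Z_\lambda$ equals $|\zeta_{e_j}|^2+O(\kappa)+o(1)$. Taking real parts makes its coefficients real.

These values and coefficients can be fixed before $\kappa$ and $\Omega$. Choose $\kappa$ small, then $\Omega$ large, and then apply Step 1. In case (2), choose the values of $\lambda$ in $\alpha\rho'(J)$. Then $2n(2n+1)$ appended neurons suffice. ∎

### C.3 Proof of Theorem 2

By density, we may assume that $F$ is Lipschitz on $\mathbb R^n$. Consider the vector field $(\xi,\xi')\mapsto(0,F(\xi))$ on a ball in $\mathbb R^{n+m}$ that contains all points $(\xi,tF(\xi))$ with $\xi\in\mathcal K$ and $0\le t\le1$. Extend it to a target field $f$. Then $\phi^1(\xi,0)=(\xi,F(\xi))$ for $\xi\in\mathcal K$.

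Apply Theorem 1 in discrete time, with $T=1$ and tolerance $\epsilon'$. Encode $(\xi,0)$, and keep the last $m$ components of the readout. By (R1) and (R3), the error is less than $\epsilon'(1+e^{\operatorname{Lip}f})$. This proves the first claim.

For the second claim we use Theorem 5 of Chen et al. (2026). It applies to every continuous non-affine activation that is $C^1$ near a point where its derivative is nonzero. It states that a dense network with $H$ affine stages, and with all dimensions at most $N$, can be approximated uniformly on compact sets by a rank-one DLoR network of width $N$ with at most $HN$ stages, using fixed padding and coordinate selection.

The affine encoder therefore costs at most $N$ stages. Applying $\rho$ to its output $x_0$, and then $L-1$ copies of $z\mapsto\rho(Mz+b)$, produces $z=\rho(x_{L-1})$. It remains to compute $\Pi(Mz+b)$. Up to a constant, each of its $m$ components is a sum of two squares of real affine functions of $z$. For $c\in J$,
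$$t^2=\lim_{h\to0}\frac{\rho(c+ht)+\rho(c-ht)-2\rho(c)}{h^2\rho''(c)}$$
uniformly on compact sets. So one hidden layer of $4m$ neurons approximates this map. Since $N\ge6(n+m)$, it costs at most $2N$ DLoR stages. By uniform continuity on compact sets, the composition has error below $\epsilon$ once the two boundary approximations are accurate enough. ∎
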